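# SKIM: Optimal Watch Time for Temporal Video Grounding Without a Grounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal video grounding returns footage that contains a matching clip with a requested probability $r$, and is judged by how much must be watched. We ask what this guarantee costs with no grounder at all, assuming only that moment lengths differ by a factor of at most $K$. On long videos, this cost is also the worst-case watch time of an oracle that knows the true distribution. At tIoU thresholds $\tau\ge1/2$, a fraction $r$ of the video must be watched. Below $1/2$, the optimal fraction is exactly
$$r\Bigl(1-\tfrac{1-2\tau}{1-\tau}\,K^{-\tau/(1-\tau)}\Bigr)$$
if and only if $r$ is at most an explicit critical rate, which always exceeds $1/\ln4\approx72\%$. It is attained by SKIM, a random schedule whose clip lengths follow a power law. At $r=1$ we find the exact optimum, which skips a finite Cantor set. Between these regimes we determine the possible saving up to constant factors for every $\tau\ne1/3$. We also give an exact polynomial-time algorithm for the shortest watched region at every threshold, where one was previously available only for $\tau\ge1/2$.

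## 1. Introduction

A person looking for an event in a long video would like to skip most of it. CAPTURE [1] makes this goal precise. It returns a watched region that, with probability $r$, contains a clip whose temporal intersection-over-union (tIoU) with the event is at least $\tau$. A grounding model keeps the region short, and calibration supplies the guarantee.

The watch-duration bounds in [1] are relative to an oracle. They do not say how much the oracle itself may have to watch, or how much of a reported saving was available without a model. We ask *how little of a video can a person watch, with the same guarantee, if the footage is chosen without seeing the video or the query?*

Watching a random fraction $r$ in one long stretch succeeds with probability about $r$. It is sometimes possible to do better, because a short clip can match a longer moment that extends beyond it. The difficulty is that the moment's length is unknown. A clip that suits short moments is useless for long ones, and a clip that suits long moments is wasteful for short ones. All lengths must be served by one region.

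Our starting point is that each clip length serves a range of moment lengths, and that the range grows with the clip. Revealing the clips from longest to shortest therefore turns a watched region into a process that repeatedly splits unwatched gaps. A differential inequality for this process determines the best distribution of clip lengths. A packing inequality determines exactly when clips with that distribution fit on the timeline without redundancy.

The savings can be large. At tIoU 0.2, with moments lasting 10 to 100 seconds, a 70% guarantee costs 40.5% of a long video. The best schedule with equal clips needs 53.8%.

We make four contributions.

- We show that the optimal blind watch fraction is also the worst-case watch fraction of the oracle in [1]. On the hardest distributions, no grounder and no amount of calibration data improve on it (Theorem 1).
- We introduce SKIM, prove it optimal up to a critical success rate, and show that its formula fails above that rate (Theorem 2).
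- We solve the problem exactly at $r=1$ and find the order of the saving uniformly as $r\to1$. For $\tau<1/2$, certainty and every fixed positive failure rate have different exponents in $K$ (Theorems 3 and 4).
- We compute CAPTURE's anchor exactly at every threshold. This also gives the optimal blind strategy for every request on a finite grid in polynomial time (Theorem 5).

## 2. Related work

COVER [2] calibrates regions that contain the whole moment. CAPTURE [1] introduces the matching-clip guarantee and the watch-duration objective used here. It computes its anchor exactly for $\tau\ge1/2$ and heuristically below that. Gao et al. [3] study volume-optimal conformal unions of intervals for point targets. Baselines that ignore the video have been used to expose benchmark bias [4, 5], and [1] includes a positional prior. These baselines are evaluated on particular datasets. To our knowledge, the distribution-free cost of the matching-clip guarantee has not been studied.

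Several ideas below have relatives elsewhere. At $r=1$, the unwatched set is porous over a range of scales, and the exponent in Theorem 3 corresponds to the classical dimension bound for uniformly porous subsets of the line [6]. Our addition in that case is the exact value at finite $K$. The constant $1/\ln4$ is the smallest-gap constant of de Bruijn and Erdős [7] for points inserted on a circle. Our critical rate tends to it as clips shrink to points, and our staggered gap lengths are in the spirit of their construction. The random splitting is a form of fractal percolation. Power laws also appear in Lévy searches for targets of unknown size [8], under a different cost and detection rule. Finally, Theorem 5 adapts the longest-job recursion of Khandekar et al. [9] for busy-time scheduling to weighted partial coverage.

## 3. Setting

**Matching and watch duration.** A video occupies $[0,T]$, and an input $X$ has one ground-truth moment $Y\subseteq[0,T]$. A *region* $R$ is a finite union of closed intervals. Its connected components are its *segments*, and its watch duration is $|R|$. It *matches* an interval $y$ if it contains an interval $s$ with $\operatorname{tIoU}(s,y)=|s\cap y|/|s\cup y|\ge\tau$, where $\tau\in(0,1]$. Replacing $s$ by $s\cap y$ cannot lower the tIoU. Hence $R$ matches $y$ exactly when one segment overlaps $y$ in at least $\tau|y|$.

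The requested success rate is $r=1-\alpha\in(0,1]$. For a distribution $P$ of $(X,Y)$, the oracle of [1] watches
$$\operatorname{OPT}_P(x,r)=\inf\{|R|:\ P(R\text{ matches }Y\mid X=x)\ge r\}.$$
Time is continuous except in Theorem 5.

**Admissible moments.** Fix $\ell>0$ and $K\ge1$, and put $L=K\ell\le T$. An interval is *admissible* if its length lies in $[\ell,L]$. We assume that $Y$ is admissible, and nothing else about $P$.

**Blind schedules.** A *pattern* is a periodic subset of $\mathbb R$ that is a region within each period. The empty and full patterns are allowed. A *schedule* draws a random pattern and shifts it uniformly over its period. Its *cost* is the expected fraction of time watched. It is *valid* if it matches each admissible interval with probability at least $r$. We study
$$w=w(\tau,K,r)=\inf\{\text{cost of a valid schedule}\},$$
which does not depend on $\ell$, by scaling. Watching everything with probability $r$ gives $w\le r$. We call $r-w$ the *saving*.

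## 4. Method and guarantees

### 4.1. SKIM: algorithm and design intuition

For $0<m\le|y|$, a segment $[x,x+h]$ overlaps $y=[y^-,y^+]$ in at least $m$ exactly when
$$h\ge m,\qquad x+h\ge y^-+m,\qquad x\le y^+-m.\tag{1}$$
Suppose $\tau<1/2$, and put
$$\theta=\frac{\tau}{1-2\tau},\qquad\gamma=\frac{\tau}{1-\tau}=\frac{\theta}{1+\theta},\qquad b=2+\theta,\qquad k=\min\{K,b\}.$$
The *core* of $y$ is what remains after removing $\tau|y|$ from each end. Choose the time unit so that $(1-2\tau)\ell=1$. Core lengths $u$ then range over $[1,K]$. By (1), a segment matches a moment exactly when it meets the core and has length at least $\theta u$. We call $\min\{h/\theta,K\}$ the *scale* of a segment of length $h$.

The best schedules will have
$$N^\star(u)=(1-\gamma)\,r\,K^{-\gamma}u^{\gamma-1}\tag{2}$$
segments of scale at least $u$ per unit time. Let $\nu$ be the measure on $[1,K]$ with $\nu[u,K]=N^\star(u)$.

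To avoid matching a moment twice, segments of scale at least $u$ should be at least $u$ apart. A gap of length $bu$ is just large enough to receive one. To *split* such a gap, we watch its middle $\theta u$ and leave two gaps of length $u$. SKIM builds the counts (2) from these splits. It has enough room whenever $r$ is at most
$$r_c=\frac{\theta}{b-k^{-\gamma}\bigl((1-\gamma)b+\gamma k\bigr)}.\tag{3}$$

**Algorithm 1 (SKIM).** The inputs are $\tau<1/2$, $K$ and $r\le r_c$.

1. Choose one of the following.
   - With probability $1-r/r_c$, return the empty region.
   - With probability $r(2-k^{1-\gamma})$, take a *root gap* of length $K$ and leave it unsplit.
   - With probability $(\theta K+bu)\,\nu(du)$ for $u\in[K/k,K)$, take a root gap of length $bu$ and split it.
2. Whenever a split creates a gap of length at least $b$, split that gap independently with probability $b^{1-\gamma}/2$.
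3. Precede the root gap by a watched *root segment* of length $\theta K$.
4. Repeat this block periodically, shift it uniformly, and return its intersection with $[0,T]$.

### 4.2. Analysis

All proofs are in the supplement. We first relate $w$ to conformal grounding.

**Theorem 1 (Blind watching is the worst case).** *Fix $\tau$, $K$ and $r$.*

1. *A valid schedule of cost $\rho$ has expected watch duration $\rho T$, and succeeds with probability at least $r$ conditionally on $(X,Y)$.*
2. *For every $\epsilon>0$ there is a $P$ under which every procedure with marginal coverage $r$ has expected watch duration at least $wT-2L-\epsilon$. The procedure may use any grounder, any number of independent calibration examples, and $P$ itself.*
3. *For every $P$ and $x$, $\operatorname{OPT}_P(x,r)\le wT+3\sqrt{LT}$.*

*In particular, $\sup_{P,x}\operatorname{OPT}_P(x,r)/T\to w$ as $T\to\infty$.*

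Thus $w$ is the watch fraction that can be promised on long videos without further assumptions. The next theorem evaluates it.

**Theorem 2 (Optimal blind watch time).** *If $\tau\ge1/2$, then $w=r$. If $\tau<1/2$, then*
$$w\ \ge\ r\bigl(1-(1-\gamma)K^{-\gamma}\bigr),\tag{4}$$
*with equality if and only if $r\le r_c$. In that case SKIM is optimal, and every optimal schedule has the segment counts (2) for all $u\in(1,K)$. The critical rate always exceeds $1/\ln4$, and tends to $1/\ln4$ as $\tau\to0$ with $K>2$ fixed.*

Blind savings therefore exist exactly when $\tau<1/2$. Above $r_c$, the ideal segments no longer fit without redundancy. At $r=1$, a second change occurs at $\tau=1/3$.

**Theorem 3 (Watching with certainty).** *Let $r=1$. If $1/3\le\tau<1/2$, then*
$$w=1-\frac1{\theta K+1}.$$
*If $\tau<1/3$, put $B=2/(1-\theta)$ and $j=\lfloor\log_BK\rfloor$. Then*
$$w=1-\frac{2^j}{\theta K+B^j}.$$

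In the first case, equal clips are optimal. In the second, an optimal pattern skips the $j$th stage of a Cantor set between consecutive long clips. At tIoU 0.2, this is the middle-thirds Cantor set.

To connect the two exact regimes, put $\eta=1-\log_B2$ for $\tau<1/3$ and $\eta=1$ for $1/3\le\tau<1/2$. In both cases $\eta>\gamma$, using $\ln B>(1+\theta)\ln2$ in the first.

**Theorem 4 (The saving at high success rates).** *Let $\tau<1/2$, $K\ge1$ and $0\le\alpha\le1/3$, and put*
$$\Phi=\max\bigl\{K^{-\eta},\ (3\alpha)^{1-\gamma/\eta}K^{-\gamma}\bigr\}.$$
*Then $r-w\ge(1-\gamma)\Phi/3$. If $\tau\ne1/3$, then also $r-w\le C_\tau\Phi$, where $C_\tau$ depends only on $\tau$.*

Larger $\alpha$ are covered exactly by Theorem 2. The saving decays as $K^{-\gamma}$ at any fixed positive failure rate, and as $K^{-\eta}$ under certainty. The crossover is at $\alpha\asymp K^{-\eta}$. Since $w$ is nondecreasing in $\tau$ and the exponents are continuous, the upper bound also holds at $\tau=1/3$ with $C_\epsilon K^\epsilon$ in place of $C_\tau$, for every $\epsilon>0$.

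Splitting at the longest segment also solves the finite problem, with or without a grounder.

**Theorem 5 (Exact computation at every threshold).** *Let moments and segments have integer endpoints in $[0,T]$, and let $\tau\in(0,1]$.*

1. *For any span probabilities $Q$ and level $q_0\in[0,1]$, a shortest region matching $Q$-mass at least $q_0$ can be found in $O(T^6)$ arithmetic operations.*
2. *For rational $\tau$ and $r$, a random region of minimum expected duration that matches each admissible span with probability at least $r$ can be found in time polynomial in $T$ and the bit length of the parameters.*

Part 1 supplies the optimization oracle in Assumption 4 of [1] for $\tau<1/2$. CAPTURE's watch-duration guarantee is therefore attainable in polynomial time at every threshold.

## 5. Numerical values

Table 1 evaluates the formulas at $K=10$. The ranges at 80% combine (4) with a mixture of the optimal schedules for $r_c$ and $1$.

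**Table 1. Optimal blind watch fraction when moment lengths vary tenfold.**

| tIoU | $r_c$ | Equal clips, 70% | $w$, 70% | $w$, 80% | $w$, 100% |
|---|---|---|---|---|---|
| 0.1 | 0.732 | 0.389 | 0.218 | 0.249–0.268 | 0.382 |
| 0.2 | 0.748 | 0.538 | 0.405 | 0.462–0.483 | 0.676 |
| 0.3 | 0.775 | 0.618 | 0.551 | 0.629–0.639 | 0.871 |
| 0.4 | 0.829 | 0.667 | 0.650 | 0.743 | 0.952 |
| ≥ 0.5 | – | – | 0.700 | 0.800 | 1.000 |

**Comparison with equal clips.** If all segments have length $h$, validity requires $h\ge\theta K$. At cost $\rho$, the shortest moments are then matched with probability at most $\rho(1+1/h)$. The best cost is $r\theta K/(\theta K+1)$, attained with unit gaps. Its saving is of order $1/K$, compared with $K^{-\gamma}$ for SKIM.

**Comparison with a positional prior.** On QVHighlights, at tIoU 0.5 and an 80% request, the positional prior in [1] watches 0.77 of each video. This is close to the value 0.80 in Theorem 2, although those videos are too short to test an asymptotic statement.

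## 6. Limitations and conclusion

**Limitations.** We do not have a closed form for $r_c<r<1$, and at $\tau=1/3$ our bounds on the saving in that range differ by $K^{o(1)}$. The formulas describe long videos with one moment and a known range of lengths. SKIM's success probability and watch duration are averages over its own randomness. The $O(T^6)$ algorithm establishes tractability but is too slow for long timelines. We report no experiments.

**Conclusion.** At tIoU 0.5 and above, watching a fraction below $r$ of a long video requires information about where the moment lies. Below 0.5, the matching criterion alone gives a saving that decays as a power of the range of moment lengths. SKIM obtains all of this saving for every request up to at least 72%, and gives a distribution-free baseline for measuring what a grounder adds.

---

# Supplementary Material

## A. Proof of Theorem 1

**Part 1.** By the uniform shift, each time point is watched with probability $\rho$. The schedule is independent of $(X,Y)$, so validity gives the conditional guarantee.

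**Part 2.** Fix $0<\delta<\tau\ell/4$. Choose a finite set $\mathcal Y$ of admissible intervals in $[0,T]$ such that every admissible interval in $[0,T]$ has both endpoints within $\delta$ of those of some member. Let $v\le T$ be the infimum of $\mathbb E|R|$ over random regions that match each member with probability at least $r$.

Group regions by the subset of $\mathcal Y$ they match, and give each group its infimal duration. Then $v$ is the value of a finite linear program. Duality gives $\lambda\ge0$ and a distribution $\pi$ on $\mathcal Y$ such that every region satisfies
$$|R|\ge v+\lambda\bigl(\pi\{y:R\text{ matches }y\}-r\bigr).$$
Let $Y\sim\pi$ be independent of $X$. The output of any procedure is independent of the test moment. Taking expectations shows that marginal coverage $r$ forces $\mathbb E|R|\ge v$.

It remains to compare $v$ with $w$. Take a random region feasible for $\mathcal Y$. Delete segments shorter than $\tau\ell$, which match nothing. Extend the others by $4\delta$ on each side within $[0,T]$. The duration grows by a factor of at most $1+8\delta/(\tau\ell)$.

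If a segment matched the approximant of $y$, it overlapped $y$ in at least $\tau|y|-4\delta>0$. Its extension either contains $y$ or gains at least $4\delta$ of overlap, so it matches $y$. Now add $[0,L]\cup[T-L,T]$, repeat with period $T$, and shift uniformly. An admissible interval that crosses a period boundary is watched entirely, so this schedule is valid. Hence
$$wT\le\bigl(1+8\delta/(\tau\ell)\bigr)v+2L.$$
Taking $\delta$ small proves the claim.

**Part 3.** Cut the video into blocks of length $\sqrt{LT}$, the last possibly shorter. Watch everything within $L$ of a cut. This costs at most $2\sqrt{LT}$ and matches all moments that cross a cut. Let $M$ be the conditional probability of the other moments.

Restrict a valid schedule of cost $\rho$ to each block. The pair consisting of its expected duration and its expected matched mass in that block is a finite convex combination of the pairs of deterministic regions. The durations sum to $\rho T$, and the masses sum to at least $rM$.

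Minimize total duration over the weights of these combinations, subject to total mass at least $rM$. This linear program has one equation per block and one further constraint. A basic optimal solution therefore randomizes in at most one block. Watch that block entirely. The resulting deterministic region succeeds with probability at least $1-M+rM\ge r$ and has duration at most $\rho T+3\sqrt{LT}$. Let $\rho\downarrow w$. ∎

## B. Proof of Theorem 2

### B.1. Thresholds of at least one half

Fix an admissible length $\lambda$. By (1), a segment of length $h\ge\tau\lambda$ matches moments of length $\lambda$ whose starting points fill an interval of length $h+(1-2\tau)\lambda\le h$. Shorter segments match none. The success probability of a shifted pattern is thus at most its density, and $w=r$.

In the rest of Sections B–D, $\tau<1/2$ and we use the units of Section 4.1.

### B.2. The lower bound

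Fix a schedule with pattern $R$. For $u\in[1,K]$, let $R_u$ be the union of the segments of scale at least $u$. For the full pattern, set $R_u=\mathbb R$. The *gaps* of $R_u$ are the bounded components of its complement.

Write $\langle\sum\cdots\rangle$ for a sum over one period, divided by the period and averaged over patterns. Empty and full sets contribute no terms. The *intensity* of a class of segments or gaps is its number counted in this way.

Let $G(u)$ be the expected density of $R_u$, and let $N(u)$ be the intensity of its segments, which equals that of its gaps. A core of length $u$ is missed exactly when it avoids $R_u$. With $g$ ranging over the gap lengths of $R_u$, the success probability $s(u)$ satisfies
$$1-s(u)=\Pr(R_u=\emptyset)+\Bigl\langle\sum(g-u)_+\Bigr\rangle,\tag{5}$$
$$s(u)=G(u)+\Bigl\langle\sum\min\{g,u\}\Bigr\rangle=G(u)+uN(u)-E(u).\tag{6}$$
Here $E(u)=\langle\sum(u-g)_+\rangle\ge0$ measures redundancy.

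Put $D(u)=r-G(u)+\theta uN(u)$. With $h$ ranging over segment lengths,
$$G(u)-\theta uN(u)=\Pr(R=\mathbb R)+\Bigl\langle\sum(h-\theta u)_+\Bigr\rangle.$$
Consequently,
$$D(K)\le r,\qquad D(u)=D(K)-\theta\int_u^KN(v)\,dv.\tag{7}$$
By (6), the schedule is valid exactly when
$$D(u)+E(u)\le(1+\theta)\,uN(u)\qquad\text{for all }u\in[1,K].\tag{8}$$

**Lemma S1.** *A valid schedule of cost $\rho$ satisfies, for every $u\in[1,K]$,*
$$r-\rho\ \le\ (1-\gamma)u^{-\gamma}D(u)\ \le\ \min\bigl\{(1-\gamma)rK^{-\gamma},\ u^{1-\gamma}N(u)\bigr\}.$$

*Proof.* By (7), $D$ is absolutely continuous, with $D'=\theta N$ almost everywhere. Then (8) gives $\gamma D\le uD'$, so $u^{-\gamma}D(u)$ is nondecreasing. At $u=1$, (8) gives $\theta N(1)\ge\gamma D(1)$. Hence
$$\rho\ge G(1)=r-D(1)+\theta N(1)\ge r-(1-\gamma)D(1).$$
Monotonicity now gives the first inequality, and with $D(K)\le r$ it gives the first term of the minimum. The second term follows from (8) and $(1-\gamma)(1+\theta)=1$. ∎

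This proves (4).

### B.3. SKIM attains the bound

Integration by parts gives
$$\begin{aligned}\int(bu-K)_+\,\nu(du)&=\Bigl(\frac{bK}k-K\Bigr)N^\star(K/k)+b\int_{K/k}^KN^\star(u)\,du\\&=\frac r\theta\Bigl(\gamma(b-k)k^{-\gamma}+b(1-k^{-\gamma})\Bigr)=\frac r{r_c}.\end{aligned}\tag{9}$$
Also $k^{1-\gamma}\le b^{1-\gamma}\le2$, because $2+\theta\le2^{1+\theta}$.

Dividing each probability in Step 1 by its period gives an intensity. Split root gaps have total intensity $\nu[K/k,K)=(k^{1-\gamma}-1)N^\star(K)$. Unsplit root gaps have intensity $(2-k^{1-\gamma})N^\star(K)$. Root segments therefore have intensity $N^\star(K)=\nu\{K\}$, and the nonempty choices have total probability
$$(1+\theta)K\,\nu\{K\}+\int_{[K/k,K)}(bu-K)\,\nu(du)=r/r_c$$
by (9). So the algorithm is well defined for $r\le r_c$.

The first splits produce scales in $[K/k,K)$ with intensity $\nu$. Each split of scale $u\ge b$ produces on average $b^{1-\gamma}$ splits of scale $u/b$. On $[1,K)$, the density of $\nu$ is proportional to $u^{\gamma-2}$, so $\nu(A/b)=b^{1-\gamma}\nu(A)$ for $A\subseteq[b,K)$. Induction over generations shows that $N=N^\star$.

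A gap of $R_u$ is either a root gap, of length at least $K$, or a gap of length $v$ created by a split of scale $v\ge u$. Thus $E(u)=0$. Root segments have length exactly $\theta K$, so $D(K)=r$. By (7),
$$D(u)=r(u/K)^\gamma=(1+\theta)uN^\star(u).$$
Therefore (8) holds with equality, and the cost is $r-D(1)+\theta N^\star(1)=r\bigl(1-(1-\gamma)K^{-\gamma}\bigr)$.

### B.4. The critical rate is sharp

If $K=1$, then $r_c=1$. Let $K>1$ and suppose equality holds in (4). Take valid schedules, indexed by $n$, whose costs tend to $w$.

Lemma S1 forces $D_n(u)\to r(u/K)^\gamma$ for every $u$. By (7), the integrals of $N_n$ over subintervals converge to those of $N^\star$. Each $N_n$ is monotone and $N^\star$ is continuous, so $N_n(u)\to N^\star(u)$ on $(1,K)$. Then (8) gives $E_n(u)\to0$ there. Applied to a constant sequence, this proves the claim about segment counts.

Fix $\epsilon>0$ and a finite set $\Gamma\subset(1,K)$. Label each segment by the largest $u\in\Gamma$ not exceeding its scale, ignoring segments with no label. Discard a segment with label $u$ if it borders a gap of $R_u$ shorter than $u-\epsilon$. The discarded intensity is at most $2\epsilon^{-1}\sum_{u\in\Gamma}E_n(u)$, which tends to zero.

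Two remaining segments with labels $u\le u'$ both belong to $R_u$, so they are at least $u-\epsilon$ apart. Since $u'\le K$, the distance between their midpoints is at least
$$\frac{\theta(u+u')}2+u-\epsilon\ \ge\ \frac{bu-K-\epsilon}2+\frac{bu'-K-\epsilon}2.$$
The intervals of length $(bu-K-\epsilon)_+$ centered at these midpoints therefore have disjoint interiors, and their total density is at most 1.

Let $n\to\infty$, then refine $\Gamma$, and finally let $\epsilon\to0$. We obtain $\int(bu-K)_+\,\nu(du)\le1$. By (9), $r\le r_c$.

### B.5. The size of the critical rate

The denominator of (3) has derivative $\gamma(1-\gamma)k^{-\gamma-1}(b-k)\ge0$ in $k$. Hence $r_c\ge\theta/(b-b^{1-\gamma})$, with equality for $K\ge b$.

Let $\varphi(x)=(1+x)^{1/x}$. Its logarithm is $\int_0^1(1+tx)^{-1}dt$, so $\varphi$ is strictly convex. Since $\varphi(1)=2$ and $\varphi'(1)=1-\ln4$,
$$b-b^{1-\gamma}=2+\theta-\varphi(1+\theta)<\theta\ln4.$$
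The ratio of the two sides tends to 1 as $\theta\to0$. This completes the proof of Theorem 2. ∎

## C. Proof of Theorem 3

Note that $\tau\ge1/3$ is equivalent to $\theta\ge1$.

**Construction.** If $\theta\ge1$, alternate segments of length $\theta K$ with unit gaps. If $\theta<1$, alternate them with gaps of length $B^j\le K$. In each gap of length $g>1$, watch the middle $\theta g$, leaving two gaps of length $g/B$. Repeat until $2^j$ unit gaps remain per period. In both cases, every gap of $R_u$ has length at most $u$. By (5), the pattern is valid at $r=1$, and it has the stated cost. We call it the *certain pattern* for ratio $K$.

**Lower bound.** Take a schedule valid at $r=1$ and a countable dense subset of $[1,K]$ containing $K$. By (5), almost every pattern has the following property: for all $u$ in this subset, $R_u$ is nonempty and its gaps have length at most $u$. Fix such a pattern other than the full one.

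Let $J$ be the open interval between two segments, not necessarily consecutive, and suppose its length is $g\in(1,K]$. For each $u<g$ in the dense subset, $J$ must contain a segment of $R_u$. So its longest segment has length at least $\theta g$.

For $\theta\ge1$ this is impossible. Every gap of $R_K$ then has length at most 1 and follows a segment of length at least $\theta K$, which proves the first formula.

For $\theta<1$, let $\psi$ be the piecewise linear function through $(0,0)$ and the points $(B^i,2^i)$, $i\ge0$. It is increasing, and it is concave because $B>2$. Moreover, $2\psi(g/B)\le\psi(g)$. This is an equality for $g\ge B$ and follows from concavity for $g\le B$.

We claim that an interval between two segments, of length $g\le K$, contains at most $\psi(g)$ unwatched time. This is immediate for $g\le1$. Otherwise, remove its longest segment, leaving lengths $g_1+g_2\le(1-\theta)g=2g/B$. Induction on the number of segments bounds the unwatched time by
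$$\psi(g_1)+\psi(g_2)\le2\psi(g/B)\le\psi(g).$$

Pairing each gap of $R_K$ with the preceding segment, the unwatched fraction is at most $\sup_g\psi(g)/(\theta K+g)$. This ratio is monotone on each linear piece of $\psi$, so it suffices to maximize $2^i/(\theta K+B^i)$. Since $B-2=\theta B$, term $i+1$ is at least term $i$ exactly when $B^{i+1}\le K$. The maximum is at $i=j$. ∎

We will also use the following bound on $V_K=1-w(\tau,K,1)$:
$$V_K\ge(1-\gamma)K^{-\eta}.\tag{10}$$
It is immediate for $\theta\ge1$. For $\theta<1$, write $K=B^jt$ with $1\le t<B$. Then (10) reads $(1+\theta)t^\eta\ge1+\theta t$. Equality holds at $t=1$ and $t=B$, and the left side is concave.

## D. Proof of Theorem 4

Put $\kappa=\max\{1,K(3\alpha)^{1/\eta}\}\in[1,K]$. Then
$$3\alpha\le(\kappa/K)^\eta,\qquad\Phi=(\kappa/K)^\eta\kappa^{-\gamma}.\tag{11}$$

### D.1. A schedule with the claimed saving

If $\kappa=1$, use the certain pattern with probability $r$ and the empty pattern otherwise. By (10), the saving is $rV_K\ge\frac23(1-\gamma)\Phi$.

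Now let $\kappa>1$, so that $3\alpha=(\kappa/K)^\eta$. We use certain patterns above scale $\kappa$ and SKIM below it. Take SKIM for ratio $\kappa$ and success rate $1/2$, and multiply all its probabilities by $2\alpha$. By Section B.3, this mixture of total weight $2\alpha$ has the following properties.

- Its failure mass, the right side of (5), equals $\alpha$ for every $u\in[1,\kappa]$.
- Its unwatched mass is $\alpha+\alpha(1-\gamma)\kappa^{-\gamma}$.
- Its root gaps have length at least $\kappa$ and intensity $\alpha(1-\gamma)/\kappa$. Together with the empty pattern, they occupy mass $\alpha(2-\gamma)$.

Keep the weight of the empty pattern. Keep the root gaps with their contents and intensities, but change their surroundings. For a root gap of length $g\le K$, dilate the certain pattern for ratio $K/g$ by the factor $g$, and put a copy of the root gap in each of its gaps. For $g>K$, alternate copies with segments of length $\theta K$. All the surrounding segments have scale at least $\min\{g,K\}\ge\kappa$.

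We check that the total weight is at most 1. If $\theta<1$, then by (10) each copy uses time at most $(1+\theta)g(K/\kappa)^\eta$, including its surroundings. The total weight is at most
$$(1+\theta)(K/\kappa)^\eta\,\alpha(2-\gamma)=(2+\theta)/3\le1.$$
If $\theta\ge1$, each copy uses time $g+\theta K$. The total weight is then
$$\alpha(2-\gamma)+\alpha\gamma K/\kappa\le2\alpha K/\kappa\le1.$$
Give the remaining probability to the full pattern.

For $u\le\kappa$, the gaps of $R_u$ and their intensities are unchanged, so the failure probability is $\alpha$. For $u>\kappa$, patterns with $g\le u$ never fail. In patterns with $g>u$, the gaps of $R_u$ are the root gaps, and each contributes $g-u\le g-\kappa$ to (5). The failure probability is therefore at most its value at $\kappa$.

The schedule is valid, and its unwatched mass is unchanged. Its saving is that mass minus $\alpha$, namely $\alpha(1-\gamma)\kappa^{-\gamma}=(1-\gamma)\Phi/3$.

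### D.2. No schedule saves more

Let $\theta\ne1$, and let $C$ denote constants depending only on $\tau$. By Lemma S1 at $u=\kappa$ and (11), it suffices to prove that every valid schedule satisfies
$$N(\kappa)\le C\kappa^{\eta-1}K^{-\eta}.\tag{12}$$

View one period as a circle. Starting from $R_K$, insert the segments of scale in $[\kappa,K)$ one at a time, longest first. For each $i\ge0$ with $v_i=2^{-i}K\ge\kappa$, *stage $i$* consists of the insertions with scale in $[v_i/2,v_i)$. Let $n_i$ be their intensity.

For $\epsilon\in(0,1]$, call an insertion of scale $v$ into a gap of length $g$ *$\epsilon$-late* if $g>(1+\epsilon)v$. An insertion into an empty circle counts as $g=\infty$.

**Lemma S2.** *The $\epsilon$-late insertions of stage $i$ have intensity at most $24\alpha/(\theta\epsilon^2v_i)$.*

*Proof.* Consider the points $v_i(1-m\epsilon/4)$, $m=0,1,\dots$, that exceed $v_i/2$. There are at most $3/\epsilon$ of them. For a late insertion of scale $v$, one such point $t$ satisfies $v<t\le(1+\epsilon/2)v$, and $t\in[1,K]$.

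Either $R_t$ is empty, or the inserted segment lies in a gap of $R_t$ of length $g'>(1+\epsilon)v$. In the second case, $g'-t\ge\epsilon g'/4$. By (5), for each $t$, the gaps with this property and the patterns with $R_t=\emptyset$ have total expected density at most $4\alpha/\epsilon$. The inserted segments are disjoint and have length at least $\theta v_i/2$. Summing over $t$ proves the lemma. ∎

**The case $\theta>1$.** A segment of scale $v$ fits only in a gap longer than $\theta v$. Every insertion is therefore $\epsilon$-late for $\epsilon=\min\{1,\theta-1\}$. Using $N(K)\le1/(\theta K)$, Lemma S2 and (11),
$$N(\kappa)\le\frac1{\theta K}+\frac{C\alpha}\kappa\le\frac CK.$$
This is (12), since $\eta=1$.

**The case $\theta<1$.** Put $d=1-\eta\in(0,1)$, so that $B^d=2$. Define
$$Z_i=\Bigl\langle\sum_{\text{gaps of }R_{v_i}}\min\{g,2v_i\}^d\Bigr\rangle.$$
Then $Z_0\le(2K)^d/(\theta K)\le CK^{-\eta}$. By (6), $1-G(v_i)\le\alpha+v_i^\eta Z_i$. The segments of stage $i$ lie outside $R_{v_i}$, so
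$$n_i\le\frac{2(\alpha+v_i^\eta Z_i)}{\theta v_i}.\tag{13}$$

We follow the sum defining $Z_i$ through stage $i$. A late insertion raises it by at most $(2v_i)^d$. Any other insertion has $g\le(1+\epsilon)v\le2v_i$, and hence $v\ge(1-\epsilon)g$. By concavity, its two new gaps satisfy
$$g_1^d+g_2^d\le2\Bigl(\frac{g-\theta v}2\Bigr)^d=\Bigl(\frac{g-\theta v}{1-\theta}\Bigr)^d\le g^d\Bigl(1+\frac{\theta\epsilon}{1-\theta}\Bigr)^d\le g^d+C\epsilon v_i^d.$$
Lowering the cap from $2v_i$ to $2v_{i+1}$ cannot raise the sum. Whenever $v_{i+1}\ge\kappa$, Lemma S2 and (13) therefore give
$$Z_{i+1}\le(1+C\epsilon)Z_i+C\alpha v_i^{-\eta}\epsilon^{-2}.$$

Choose $\epsilon=\epsilon_i=(\kappa/v_i)^{\eta/3}\le1$. By (11), $\alpha v_i^{-\eta}\le K^{-\eta}\epsilon_i^3$, so
$$Z_{i+1}+K^{-\eta}\le(1+C\epsilon_i)\bigl(Z_i+K^{-\eta}\bigr).$$
The $\epsilon_i$ grow geometrically and are at most 1, so their sum is at most $C$. Thus $Z_i\le CK^{-\eta}$ at every stage. By (11) and (13), $n_i\le Cv_i^{-d}K^{-\eta}$. Summing this geometric series and adding $N(K)\le1/(\theta K)$ proves (12). ∎

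## E. Proof of Theorem 5

**Part 1.** Give the spans arbitrary nonnegative weights. For a span $y$, put
$$m_y=\lceil\tau|y|\rceil,\qquad a_y=y^-+m_y,\qquad z_y=y^+-m_y.$$
By (1), an integer interval $[x,x+h]$, which we call a *piece*, matches $y$ exactly when $m_y\le h$, $a_y\le x+h$ and $z_y\ge x$.

For $0\le i\le j\le T$, let $\mathcal Y_{i,j}=\{y:a_y>i,\ z_y<j\}$. Consider families of pieces in $[i,j]$ with disjoint interiors, each of length at most $h$, and of total length at most $c$. Let $F(i,j,h,c)$ be the maximum, over these families, of the weight of the spans in $\mathcal Y_{i,j}$ matched by at least one piece.

We have $F(i,j,0,c)=0$. For $h\ge1$, we claim that $F(i,j,h,c)$ is the larger of $F(i,j,h-1,c)$ and
$$\max_{\substack{i\le x\le j-h\\c_1+c_2=c-h,\ c_1,c_2\ge0}}\Bigl\{M(i,j,h,x)+F(i,x,h,c_1)+F(x+h,j,h,c_2)\Bigr\},\tag{14}$$
where $M(i,j,h,x)$ is the weight of the spans in $\mathcal Y_{i,j}$ matched by $[x,x+h]$.

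The first option covers families with no piece of length $h$. Otherwise, fix such a piece $[x,x+h]$. Spans with $m_y>h$ are matched by no piece. Every other span in $\mathcal Y_{i,j}$ falls into exactly one of three cases.

- It is matched by $[x,x+h]$.
- It has $z_y<x$. Equivalently, it lies in $\mathcal Y_{i,x}$. Only pieces on the left can match it.
- It has $a_y>x+h$. Equivalently, it lies in $\mathcal Y_{x+h,j}$. Only pieces on the right can match it.

The last two cases are disjoint because $a_y-z_y=2m_y-|y|\le m_y\le h$. The matched weight thus separates into three terms, and the two sides can be optimized independently. This proves (14).

The set $\mathcal Y_{0,T}$ contains all spans. The segments of a region form a family of pieces, and the union of a family matches every span that one of its pieces matches. Hence $F(0,T,T,c)$ is the largest weight matched by a region of duration at most $c$. Take the least $c$ for which it reaches $q_0$, and backtrack.

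There are $O(T^4)$ states, each with $O(T^2)$ transitions. Each value of $M$ is a box sum in the coordinates $(m_y,a_y,z_y)$, available in constant time after computing $O(T^3)$ prefix sums.

**Part 2.** The optimal random region solves a linear program with one variable per region. Its dual maximizes $r\sum_y\lambda_y-\mu$ over $\mu\in\mathbb R$ and weights $\lambda_y\ge0$ on the admissible spans, subject to
$$\sum_{y\text{ matched by }R}\lambda_y-|R|\le\mu\qquad\text{for every region }R.$$
Running Part 1 with weights $\lambda$ and maximizing $F(0,T,T,c)-c$ finds a violated constraint whenever one exists.

We use the following standard result [10, Chapter 6]. Suppose a rational linear program with a finite optimum has polynomially many variables, constraints of polynomial bit length, and a polynomial-time separation oracle. Then an optimal solution, together with optimal multipliers supported on constraints returned by the oracle, can be found in polynomial time. Here the multipliers of the region constraints are the required probabilities. ∎
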